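# A Cube-Root Step-Size Law for the Inertial Shadow Douglas-Rachford Algorithm When Monotonicity Holds Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The iterates of the inertial shadow Douglas-Rachford algorithm leave the feasible set of a variational inequality. We ask what happens if the operator is $L$-Lipschitz on the whole space but monotone only on that set. Plain monotonicity is not enough: on one linear problem in $\ell^2$, every step size $\lambda$ fails. Under $\mu$-strong monotonicity and constant inertia $\alpha\in[0,1/3)$, the worst-case critical step size satisfies $\lambda L\sim(2(1-3\alpha)/\kappa)^{1/3}$ as $\kappa=L/\mu\to\infty$. The best worst-case convergence factor is $1-(c_\alpha+o(1))\kappa^{-4/3}$, where $c_\alpha$ is explicit and largest at $\alpha=0$. In $\mathbb R^d$ with $d\ge3$, the critical step size has order $\kappa^{-1/3}$ for every closed convex set except the whole space and the sets of dimension at most one. An asymptotically sharp condition is also obtained for the three-operator algorithm.

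**KEYWORDS**
Inertial algorithm; Shadow Douglas-Rachford splitting algorithm; Sharp step size; Three-operator splitting; Variational inequality

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space. An operator $T:H\rightrightarrows H$ is $\mu$-strongly monotone if $\langle x'-y',x-y\rangle\ge\mu\|x-y\|^2$ whenever $x'\in Tx$ and $y'\in Ty$, and monotone if this holds with $\mu=0$. It has one of these properties *on a set* $K$ if the inequality is required only for $x,y\in K$. We write $J_{\lambda A}=(Id+\lambda A)^{-1}$ for the resolvent of a maximally monotone operator $A$. The normal cone of a nonempty closed convex set $K$ is $N_K$, and its resolvent is the projection $P_K$. The relative interior of $K$ is taken in its closed affine hull. We regard $\mathbb C$ as a Euclidean plane with $\langle u,v\rangle=\operatorname{Re}(u\bar v)$.

We study the problem of

$$\text{finding } x\in H \text{ such that } 0\in(A+B)(x),\tag{1.1}$$

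where $A$ is maximally monotone and $B:H\to H$ is $L$-Lipschitz. For $A=N_K$, this is the variational inequality of

$$\text{finding } x^*\in K \text{ such that } \langle Bx^*,x-x^*\rangle\ge0\quad\forall x\in K.\tag{1.2}$$

Starting from the Douglas-Rachford method [1, 2], Csetnek, Malitsky and Tam [3] derived the shadow algorithm

$$\text{(SDR)}\qquad x_{n+1}=J_{\lambda A}(x_n-\lambda Bx_n)-\lambda(Bx_n-Bx_{n-1}).$$

They proved weak convergence for monotone $B$ and $\lambda<1/(3L)$, provided a solution exists. Fan, Qin and Tan [4] added an inertial term in the manner of [5, 6]:

$$\text{(ISDR)}\qquad\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ p_{n+1}=J_{\lambda A}(w_n-\lambda Bx_n),\\ x_{n+1}=p_{n+1}-\lambda(Bx_n-Bx_{n-1}).\end{cases}\tag{1.3}$$

They also gave a three-operator version and applied it to variational inequalities [4, Corollary 3.1]. Further variants appear in [7–9].

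These works assume that $B$ is monotone on all of $H$, although (1.2) depends only on the restriction of $B$ to $K$. The distinction occurs in basic applications. The convex program $\min\{f(v):g_j(v)\le0,\ 1\le j\le q\}$ leads to

$$B(v,y)=\Big(\nabla f(v)+\sum_jy_j\nabla g_j(v),\,-g(v)\Big),\qquad K=\mathbb R^d\times\mathbb R^q_+.$$

This operator is monotone on $K$, but in general it is not monotone where a multiplier is negative. The last line of (1.3) does produce negative multipliers.

For related methods, the distinction is harmless. The forward-reflected-backward method [10] stays in $K$. Tseng's method [11] and the subgradient extragradient method [12] may leave $K$, yet they converge for $\lambda<1/L$ if $B$ is monotone on $K$ and $L$-Lipschitz on $H$. This suggests a question that we have not found in the literature.

*Does ISDR solve (1.2) when $B$ is monotone only on $K$, and with which step sizes?*

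For plain monotonicity the answer is negative (Examples 5.1 and 5.2). Now suppose that $B$ is $\mu$-strongly monotone on $K$, put $\kappa=L/\mu$, and let $\alpha_n\equiv\alpha\in[0,1/3)$. We prove the following.

- ISDR converges linearly if $3\alpha+(4+2\alpha)\lambda L+\frac12\kappa(\lambda L)^3<1$. In the worst case, both the exponent and the coefficient of the last term are sharp as $\kappa\to\infty$.
- With the best step size, the worst-case asymptotic cost is of exact order $\kappa^{4/3}$ iterations per digit of accuracy. This lies strictly between the orders $\kappa$ of Tseng's method and $\kappa^2$ of the projected gradient method.
- If $\dim H\ge3$ and $K$ has nonempty relative interior, a restriction $\lambda L=O(\kappa^{-1/3})$ arises exactly when $K\ne H$ and $\dim K\ge2$. Balls, boxes, orthants and simplices are therefore all affected.

Our energy function combines those of Alvarez and Attouch [5] and of Malitsky and Tam [10]. Planar rotations are standard test problems for reflected methods; see [10] and the recent sharp thresholds of Shehu [13]. Those examples are monotone everywhere. Ours rely on a coupling between the directions tangent and normal to $K$.

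Section 2 gives the convergence theorem and the exact asymptotic rate. Section 3 treats three operators. Section 4 classifies the feasible sets, and Section 5 contains two examples without strong monotonicity.

## 2. Two-operator splitting

The positive results need monotonicity of the sum only.

**Assumption 2.1.** The operator $A:H\rightrightarrows H$ is maximally monotone, $B:H\to H$ is $L$-Lipschitz, and $A+B$ is $\mu$-strongly monotone, where $L,\mu>0$.

This covers (1.2) when $B$ is $\mu$-strongly monotone on $K$. By the contraction principle, $Id+\lambda(A+B)$ is surjective for $\lambda L<1$. Hence $A+B$ is maximally monotone and has a unique zero $x^*$; see [14].

Throughout, $x_{-1},x_0\in H$ and $0\le\alpha_n\le\alpha_{n+1}\le\alpha$. We use the notation

$$F=\lambda B,\qquad \ell=\lambda L,\qquad \kappa=L/\mu,\qquad m=\lambda\mu=\ell/\kappa,\qquad\gamma_0=1-3\alpha,$$

$$d_n=x_n-x_{n-1},\qquad e_n=Fx_n-Fx_{n-1}.$$

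Thus $\|e_n\|\le\ell\|d_n\|$. The sequence $(c_n)$ in the first lemma will be needed in Section 3.

**Lemma 2.1.** *Let Assumption 2.1 hold, let $(c_n)\subset H$, and suppose that*

$$p_{n+1}=J_{\lambda A}(w_n-Fx_n-c_n),\qquad x_{n+1}=p_{n+1}-e_n.$$

*For $x\in H$ and $c\in-\lambda(A+B)(x)$, put*

$$E_n=\|x_n-x\|^2-\alpha_n\|x_{n-1}-x\|^2-2\langle e_n,x_n-x\rangle-\|e_n\|^2.$$

*Then*

$$\begin{aligned}&E_{n+1}+(1-\alpha-2\ell)\|d_{n+1}\|^2+2m\|p_{n+1}-x\|^2\\&\quad\le E_n+2(\alpha+\ell+\alpha\ell)\|d_n\|^2+2\ell^2\|d_n\|\|p_{n+1}-x\|-2\langle c_n-c,p_{n+1}-x\rangle.\end{aligned}\tag{2.1}$$

*Proof.* After a translation, $x=0$. Put $q_n=d_{n+1}-\alpha_nd_n+e_n-e_{n+1}$. The definition of the resolvent gives

$$-q_n+(Fp_{n+1}-Fx_{n+1})-c_n\in\lambda(A+B)(p_{n+1}).$$

Since $\|Fp_{n+1}-Fx_{n+1}\|\le\ell\|e_n\|\le\ell^2\|d_n\|$, strong monotonicity yields

$$\langle q_n,p_{n+1}\rangle+m\|p_{n+1}\|^2\le\ell^2\|d_n\|\|p_{n+1}\|-\langle c_n-c,p_{n+1}\rangle.\tag{2.2}$$

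Insert $p_{n+1}=x_{n+1}+e_n$ in the first term and use

$$\begin{aligned}2\langle d_{n+1},x_{n+1}\rangle&=\|x_{n+1}\|^2-\|x_n\|^2+\|d_{n+1}\|^2,\\2\langle d_n,x_{n+1}\rangle&=\|x_n\|^2-\|x_{n-1}\|^2+\|d_n\|^2+2\langle d_n,d_{n+1}\rangle,\\\langle e_n-e_{n+1},x_{n+1}\rangle&=\langle e_n,x_n\rangle-\langle e_{n+1},x_{n+1}\rangle+\langle e_n,d_{n+1}\rangle,\\2\langle e_n-e_{n+1},e_n\rangle&=\|e_n\|^2-\|e_{n+1}\|^2+\|e_{n+1}-e_n\|^2.\end{aligned}$$

Dropping the nonnegative terms $(\alpha_{n+1}-\alpha_n)\|x_n\|^2$ and $\|e_{n+1}-e_n\|^2$, we obtain

$$\begin{aligned}2\langle q_n,p_{n+1}\rangle&\ge E_{n+1}-E_n+\|d_{n+1}\|^2-\alpha_n\|d_n\|^2-2\alpha_n\langle d_n,d_{n+1}+e_n\rangle+4\langle e_n,d_{n+1}\rangle\\&\ge E_{n+1}-E_n+(1-\alpha-2\ell)\|d_{n+1}\|^2-2(\alpha+\ell+\alpha\ell)\|d_n\|^2.\end{aligned}$$

Together with (2.2), this proves (2.1). □

For the lower bounds, let $\alpha_n\equiv\alpha$ and $A=N_V$, where $V$ is a closed subspace. Decompose $x_n=v_n+y_n$ and $Fx_n=f_n+g_n$ along $V\oplus V^\perp$. Then (1.3) becomes

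$$v_{n+1}=v_n+\alpha(v_n-v_{n-1})-2f_n+f_{n-1},\qquad y_{n+1}=g_{n-1}-g_n.\tag{2.3}$$

Define

$$\Psi(z)=\frac{(z-1)(z-\alpha)}{2z-1},\qquad\rho(z)=\frac{z-1}{z^2}.$$

The first equation in (2.3) is satisfied by $v_n=z^n$ and $f_n=-\Psi(z)z^n$. As $\zeta\to0$,

$$\Psi(e^\zeta)=(1-\alpha)\zeta-\frac{\gamma_0}2\zeta^2+O(|\zeta|^3),\qquad\rho(e^\zeta)=\zeta+O(|\zeta|^2).\tag{2.4}$$

**Lemma 2.2.** *Let $k>0$, $z\in\mathbb C\setminus\{0,\frac12,1\}$ and $s=k^2|\rho(z)|-\Psi(z)$. On $H=\mathbb C^2$, let $V=\mathbb C\times\{0\}$ and*

$$F(v,y)=\Big(sv+k\frac{|\rho(z)|}{\rho(z)}\,y,\ kv\Big).\tag{2.5}$$

*Then $\|F\|\le k+|s|$, and $\langle Fx,x\rangle=(\operatorname{Re}s)\|x\|^2$ for $x\in V$. Moreover, $x_n=z^n(1,-k\rho(z))$ satisfies (1.3) with $A=N_V$ and $\alpha_n\equiv\alpha$.*

*Proof.* The off-diagonal part of $F$ is $k$ times an isometry and maps $V$ into $V^\perp$. This gives the first two claims. Along the stated sequence, $f_n=(s-k^2|\rho(z)|)z^n=-\Psi(z)z^n$ and $g_{n-1}-g_n=-k\rho(z)z^{n+1}$. Hence (2.3) holds. □

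We can now state the convergence theorem.

**Theorem 2.1.** *Let Assumption 2.1 hold, let $(\alpha_n)$ be nondecreasing in $[0,\alpha]$, and suppose that*

$$3\alpha+(4+2\alpha)\lambda L+\frac{\lambda^3L^4}{2\mu}<1.\tag{2.6}$$

*Then the sequence generated by (1.3) converges $R$-linearly to $x^*$.*

*Proof.* We may take $x^*=0$. At first, assume only that $\gamma:=\gamma_0-(4+2\alpha)\ell>0$. For $0<\varepsilon<\gamma/2$, put

$$\beta=2m-\frac{\ell^4}{\gamma-2\varepsilon},\qquad\Phi_n=E_n+(1-\alpha-2\ell-\varepsilon)\|d_n\|^2,\qquad D_n^2=\|d_n\|^2+\|d_{n+1}\|^2.$$

Apply Lemma 2.1 with $x=0$ and $c_n=c=0$, and estimate

$$2\ell^2\|d_n\|\|p_{n+1}\|\le(\gamma-2\varepsilon)\|d_n\|^2+\frac{\ell^4}{\gamma-2\varepsilon}\|p_{n+1}\|^2.$$

Since $(1-\alpha-2\ell)-2(\alpha+\ell+\alpha\ell)=\gamma$, we arrive at

$$\Phi_{n+1}+\varepsilon D_n^2+\beta\|p_{n+1}\|^2\le\Phi_n.\tag{2.7}$$

From $\|x_{n-1}\|^2\le2\|x_n\|^2+2\|d_n\|^2$ and $\ell<1$, we get

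$$\Phi_n\ge(1-2\alpha-\ell)\|x_n\|^2+(1-3\alpha-3\ell-\ell^2-\varepsilon)\|d_n\|^2\ge\gamma\|x_n\|^2.\tag{2.8}$$

Both $x_n$ and $x_{n+1}$ lie within $2D_n$ of $p_{n+1}$. Thus, for an absolute constant $C_0$,

$$\big|\Phi_{n+1}-(1-\alpha_{n+1})\|p_{n+1}\|^2\big|\le C_0\big(\|p_{n+1}\|D_n+D_n^2\big).\tag{2.9}$$

Condition (2.6) says that $\ell^4<2m\gamma$, so $\beta>0$ for small $\varepsilon$. By (2.9), there is then $\tau>0$ with $\tau\Phi_{n+1}\le\varepsilon D_n^2+\beta\|p_{n+1}\|^2$ for all $n$. Now (2.7) and (2.8) give $\gamma\|x_n\|^2\le(1+\tau)^{-n}\Phi_0$. □

The same estimate gives the true worst-case rate. Fix $\alpha_n\equiv\alpha$, and let $R_\alpha(\ell,\kappa)$ be the supremum of $\limsup_n\|x_n-x^*\|^{1/n}$. The supremum is over all starting points and all problems satisfying Assumption 2.1 with the given $\ell$ and $\kappa$.

**Theorem 2.2.** *Fix $\alpha\in[0,1/3)$. As $\ell\to0$ and $\kappa\to\infty$, with no relation imposed between them,*

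$$\log R_\alpha(\ell,\kappa)=-\frac1{1-\alpha}\Big(\frac\ell\kappa-\frac{\ell^4}{2(1-3\alpha)}\Big)+o\Big(\frac\ell\kappa+\ell^4\Big).\tag{2.10}$$

*The formula is unchanged if the supremum is restricted to problems (1.2) with $B$ linear and $K$ a plane in $\mathbb R^4$.*

*Proof.* Put $M=m+\ell^4$. For the upper bound, fix $\varepsilon\in(0,\gamma_0/4)$ and use the preceding proof. We have $\gamma\to\gamma_0$ and $\beta=O(M)\to0$, where $\beta$ may have either sign. Let $\beta'=\beta-\varepsilon|\beta|$. By (2.9) and Young's inequality,

$$\frac{\beta'}{1-\alpha}\Phi_{n+1}\le\beta\|p_{n+1}\|^2+\frac{C_1|\beta|}{\varepsilon}D_n^2$$

for an absolute constant $C_1$. Once $C_1|\beta|\le\varepsilon^2$, inequality (2.7) gives $(1+\beta'/(1-\alpha))\Phi_{n+1}\le\Phi_n$. Hence, by (2.8),

$$\log R_\alpha\le-\frac{\beta'}{2(1-\alpha)}+O(M^2)=-\frac{m-\ell^4/(2\gamma_0)}{1-\alpha}+O(\varepsilon M)+o(M).$$

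For the lower bound, apply Lemma 2.2 with

$$k=(1-\varepsilon)\ell,\qquad\theta=\frac{k^2}{\gamma_0},\qquad t=\frac{m-k^4/(2\gamma_0)+\varepsilon M}{1-\alpha},\qquad z=e^{-t+i\theta}.$$

Since $|\rho(z)|\ge e^t\sin\theta$, expansion (2.4) yields

$$\operatorname{Re}s\ge k^2\theta-\frac{\gamma_0}2\theta^2+(1-\alpha)t+o(M)=m+\varepsilon M+o(M).$$

Also $|s|=O(m+\ell^2)=o(\ell)$. Eventually, therefore, $F$ is $\ell$-Lipschitz on $H$ and $m$-strongly monotone on $V$, and the solution is $0$. Consequently $\log R_\alpha\ge-t$. Letting $\varepsilon\to0$ in the two bounds proves the theorem. □

**Corollary 2.1.** *Fix $\alpha\in[0,1/3)$. As $\kappa\to\infty$,*

$$\inf_{\ell>0}R_\alpha(\ell,\kappa)=1-(c_\alpha+o(1))\kappa^{-4/3},\qquad c_\alpha=\frac{3(1-3\alpha)^{1/3}}{2^{7/3}(1-\alpha)}.$$

*The choice $\ell=((1-3\alpha)/(2\kappa))^{1/3}$ is asymptotically optimal, and $c_\alpha<c_0$ for $\alpha>0$.*

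*Proof.* Fix a small $\ell_0>0$. By (2.10), $R_\alpha(\ell_0,\kappa_0)>1$ for some $\kappa_0$. The class of admissible pairs $(\lambda A,F)$ grows when $\ell$ increases and $m$ decreases. Hence $R_\alpha(\ell,\kappa)>1$ for $\ell_0\le\ell\le1$ and $\kappa\ge\kappa_0/\ell_0$.

For $\ell\ge1$, take $A=0$ and $B=L\,Id$. The characteristic polynomial $(z-1)(z-\alpha)+\ell(2z-1)$ is negative at $-1$, so again $R_\alpha>1$.

Only $\ell<\ell_0$ remains, and $\ell_0$ is arbitrarily small. By (2.10), it suffices to maximize $\ell/\kappa-\ell^4/(2\gamma_0)$, which gives the stated values. The last claim follows from $1-3\alpha<(1-\alpha)^3$. □

**Remark 2.1.** The bound $1/3$, familiar from [5, 10], matters even for operators that are monotone everywhere. Let $\alpha_n\equiv\alpha>1/3$ and $A=0$. By (2.4), multiplication by $-\Psi(e^{i\theta})$ is strongly monotone for small $\theta>0$ and has arbitrarily small norm. Taken as $F$, it admits the orbit $x_n=e^{in\theta}$. The range $\alpha<1$ stated in [4] is therefore too wide, and we use no convergence result from that paper.

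## 3. Three-operator splitting

We next consider the inclusion $0\in(A+B+C)(x)$.

**Assumption 3.1.** The following hold.

i. The operator $A$ is maximally monotone, and $B:H\to H$ is $L_1$-Lipschitz.

ii. The sum $A+B$ is $\mu$-strongly monotone, with $\mu>0$.

iii. The operator $C:H\to H$ is $1/L_2$-cocoercive, that is, $\|Cx-Cy\|^2\le L_2\langle Cx-Cy,x-y\rangle$ for all $x,y\in H$.

As before, there is a unique solution $x^*$. The three-operator algorithm of [4] is

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\x_{n+1}=J_{\lambda A}(w_n-\lambda(B+C)x_n)-\lambda(Bx_n-Bx_{n-1}).\end{cases}\tag{3.1}$$

We keep the notation of Section 2 with $L=L_1$, and put $h=\lambda L_2/2$.

**Theorem 3.1.** *Let Assumption 3.1 hold, let $(\alpha_n)$ be nondecreasing in $[0,\alpha]$, and suppose that*

$$3\alpha+(4+2\alpha)\lambda L_1+\frac{\lambda L_2}2(1+\lambda L_1)^2+\frac{\lambda^3L_1^4}{2\mu}<1.\tag{3.2}$$

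*Then the sequence generated by (3.1) converges $R$-linearly to $x^*$.*

*Proof.* Apply Lemma 2.1 with $x=x^*$, $c_n=\lambda Cx_n$ and $c=\lambda Cx^*$. Cocoercivity and $p_{n+1}-x_n=d_{n+1}+e_n$ give

$$\begin{aligned}-2\langle c_n-c,p_{n+1}-x^*\rangle&\le-\frac1h\|c_n-c\|^2+2\|c_n-c\|\|d_{n+1}+e_n\|\\&\le h\|d_{n+1}+e_n\|^2\le h(1+\ell)\big(\|d_{n+1}\|^2+\ell\|d_n\|^2\big).\end{aligned}$$

In the proof of Theorem 2.1, replace $\gamma$ and $\Phi_n$ by

$$\gamma=\gamma_0-(4+2\alpha)\ell-h(1+\ell)^2,\qquad\Phi_n=E_n+\big(1-\alpha-2\ell-h(1+\ell)-\varepsilon\big)\|d_n\|^2.$$

Then (2.7) and (2.9) hold as written. The coefficient of $\|d_n\|^2$ in (2.8) decreases by $h(1+\ell)$ and is still at least $\gamma-\varepsilon$. Since (3.2) says that $\ell^4<2m\gamma$, the conclusion follows in the same way. □

When the corrections of order $\lambda L_1$ are neglected, (3.2) reads $3\alpha+\frac12\lambda L_2+\lambda^3L_1^4/(2\mu)<1$. This boundary cannot be moved.

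**Theorem 3.2.** *Fix $\alpha\ge0$ and $h,b>0$ with $3\alpha+h<1<3\alpha+h+b$. For every sufficiently small $\ell$, there are a plane $V\subset\mathbb R^4$ and linear operators $B,C$ such that $(N_V,B,C)$ satisfies Assumption 3.1 with*

$$\lambda L_1=\ell,\qquad\frac{\lambda L_2}2=h,\qquad\frac{\lambda^3L_1^4}{2\mu}=b,$$

*and (3.1) with $\alpha_n\equiv\alpha$ has a nonconvergent orbit.*

*Proof.* Choose $q\in(0,1)$ with $q^4b>\gamma_0-h$. Put $k=q\ell$, $\theta=k^2/(\gamma_0-h)$ and $z=e^{i\theta}$. The operator $\lambda C(v,y)=(h(1-z)v,0)$ is $1/(2h)$-cocoercive, because $|1-z|^2=2\operatorname{Re}(1-z)$. Define $F$ by (2.5), now with

$$s=k^2|z-1|-\Psi(z)+\frac{hz(z-1)}{2z-1}.$$

The first equation in (2.3) acquires the term $-h(1-z)v_n$, and the last summand of $s$ cancels it. Hence $x_n=z^n(1,-k\rho(z))$ is a nonconvergent orbit of (3.1). Moreover, $|s|=O(\ell^2)$ and

$$\operatorname{Re}s=k^2\theta-\frac{\gamma_0-h}2\theta^2+O(\ell^6)=\frac{q^4\ell^4}{2(\gamma_0-h)}+O(\ell^6).$$

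For small $\ell$, we therefore have $\|F\|\le\ell$ and $\operatorname{Re}s\ge\ell^4/(2b)$, as required. □

## 4. Variational inequalities

We now fix the feasible set and ask whether the cube root is peculiar to subspaces. Let $A=N_K$ and $\alpha_n\equiv\alpha\in[0,1/3)$.

Say that $\ell>0$ *fails* for $(K,\kappa)$ if there is an operator $F=\lambda B$, which is $\ell$-Lipschitz on $H$ and $\ell/\kappa$-strongly monotone on $K$, such that some orbit of (1.3) does not converge weakly to the solution. The *critical step size* $\ell^*(K,\kappa)$ is the infimum of the values that fail. It is invariant under translations of $K$. It is also invariant under dilations, since $(K,F)$ can be replaced by $(tK,tF(\cdot/t))$.

Assume that $\dim H\ge3$. Given a unit vector $\nu$ and a plane $\Pi\perp\nu$, identified with $\mathbb C$, we write

$$x=v+y\nu+x',\qquad v\in\Pi,\quad y\in\mathbb R,\quad x'\in(\Pi\oplus\mathbb R\nu)^\perp.$$

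We use $t_\pm=\max\{\pm t,0\}$ and the map $\psi(v)=v/\max\{1,|v|^2\}$, which is $1$-Lipschitz and bounded by $1$.

The next lemma produces a nonconvergent orbit for a half-space. The orbit persists under small errors in the projection.

**Lemma 4.1.** *There are absolute constants $c,\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$, there are $\varepsilon>0$, points $x_{-1},x_0$ and a $4\delta$-Lipschitz operator $F:H\to H$ such that:*

a. *$F0=\nu$, and $F$ is affine and $c\delta^4$-strongly monotone on $\{y\ge0\}$;*

b. *if $\|P_Kx-P_{\nu^\perp}x\|\le\varepsilon$ on $\Omega=\{x:\|x\|\le10,\ y\le0\}$, then the orbit of (1.3) satisfies $|v_n|\ge1$ for all $n$.*

*Proof.* Let $\eta\in(0,1)$ be a small number, to be fixed below. All $O$-constants in this proof are absolute. Put $a=1-\alpha$, $\omega=\eta\delta^2$, $m=\delta^2\omega/(3\pi)$ and

$$Fx=mx+\big(ia\omega v-\delta y-\delta\min\{y_-,1\}\psi(v)\big)+(1+\delta\operatorname{Re}v)\nu,$$

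where the first bracket is an element of $\Pi=\mathbb C$. On $\{y\ge0\}$, the map $x\mapsto Fx-mx-\nu$ is linear and skew. On $H$, the Lipschitz constant of $F$ is at most $m+\omega+3\delta\le4\delta$ for small $\delta$. This proves (a) with $c=\eta/(3\pi)$.

*Step 1: the recursion.* Write $\Delta v_n=v_n-v_{n-1}$, and let $f_n$ be the $\Pi$-component of $Fx_n$. As long as $w_n-Fx_n\in\Omega$, we have

$$\begin{aligned}\Delta v_{n+1}&=\alpha\Delta v_n-2f_n+f_{n-1}+O(\varepsilon),\\y_{n+1}&=-\delta\operatorname{Re}\Delta v_n-m(y_n-y_{n-1})+O(\varepsilon),\\x'_{n+1}&=(1+\alpha-2m)x'_n-(\alpha-m)x'_{n-1}+O(\varepsilon).\end{aligned}\tag{4.1}$$

The characteristic polynomial of the last recursion is positive at $\pm1$, and its constant term lies in $(-1,1)$. Its roots therefore lie in the open unit disc. Take $x'_{-1}=x'_0=0$, and choose $\varepsilon\le\delta^3\omega$ so small that $\|x'_n\|\le\delta$ for as long as (4.1) applies.

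*Step 2: an averaged energy.* Put

$$u_n=v_n+\frac\alpha a\Delta v_n,\qquad G(u)=(\operatorname{Im}u)_+\psi(u)-\operatorname{Im}u-\frac u{3\pi}.$$

Following the classical method of averaging [15], for $u=re^{i\phi}$ with $1\le r\le5$ we define

$$\Theta(u)=\int_0^\phi\Big(r(\sin t)_+-\frac r\pi-r^2\sin t\cos t\Big)dt,\qquad W(u)=\frac{r^2}2+\frac{\delta^2}a\Theta(u).$$

The integrand has mean zero over a period. Thus $\Theta$ is well defined on this annulus and has a Lipschitz gradient there. Direct computation gives

$$\langle u,G(u)\rangle-\partial_\phi\Theta(u)=\frac{r(3-r)}{3\pi}.\tag{4.2}$$

*Step 3: induction.* We claim that, for all $n\ge0$,

$$\begin{gathered}|\Delta v_n+i\omega v_n|\le\delta\omega,\qquad|y_j+\delta\omega\operatorname{Im}v_j|\le2\delta^2\omega\quad(j=n-1,n),\\2\le|u_n|\le4,\qquad3\le W(u_n)\le6.\end{gathered}\tag{4.3}$$

For $n=0$ and small $\delta$, this holds with $v_0=3$, $v_{-1}=3(1+i\omega)$ and $y_j=-\delta\omega\operatorname{Im}v_j$.

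Suppose that it holds up to $n$. For $j=n-1,n$, we then have

$$v_j=u_n+O(\omega),\qquad y_j=-\delta\omega\big(\operatorname{Im}u_n+O(\delta)\big).$$

In particular, $w_n-Fx_n=u_n-\nu+O(\delta)\in\Omega$, so (4.1) applies. Since $\omega^2=\eta\delta^2\omega$, we also have

$$f_j=ia\omega u_n-\delta^2\omega\big(G(u_n)+O(\eta+\delta)\big)\qquad(j=n-1,n).\tag{4.4}$$

Substitution in (4.1) gives

$$\Delta v_{n+1}+i\omega v_{n+1}=\alpha(\Delta v_n+i\omega v_n)+O(\delta^2\omega),$$

$$|y_{n+1}+\delta\omega\operatorname{Im}v_{n+1}|\le\delta^2\omega+O(\delta^3\omega).$$

For small $\delta$, this proves the first line of (4.3) at $n+1$.

Next, $a(u_{n+1}-u_n)=\Delta v_{n+1}-\alpha\Delta v_n$. Hence (4.1) and (4.4) give

$$u_{n+1}-u_n=-i\omega u_n+\frac{\delta^2\omega}a\big(G(u_n)+O(\eta+\delta)\big).$$

By Taylor's formula and (4.2), with $r=|u_n|$,

$$W(u_{n+1})-W(u_n)=\frac{\delta^2\omega}a\Big(\frac{r(3-r)}{3\pi}+O(\eta+\delta)\Big).\tag{4.5}$$

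Recall that $W=r^2/2+O(\delta^2)$. If $W(u_n)\le3.5$, then $2\le r\le2.7$. If $W(u_n)\ge5.5$, then $3.3\le r\le4$. Fix $\eta$ and $\delta_0$ so small that (4.5) is positive in the first case, negative in the second, and always less than $1/2$ in absolute value. Then $3\le W(u_{n+1})\le6$, which forces $2\le|u_{n+1}|\le4$.

This proves (4.3), and (b) follows from $v_n=u_n+O(\omega)$. □

**Theorem 4.1.** *Let $\dim H\ge3$ and $\alpha_n\equiv\alpha\in[0,1/3)$. Let $K$ be a closed convex set with nonempty relative interior.*

i. *If $K=H$ or $\dim K\le1$, then $\inf_{\kappa\ge1}\ell^*(K,\kappa)>0$.*

ii. *If $\dim K\ge2$ and $K$ has empty interior, then*

$$\lim_{\kappa\to\infty}\kappa^{1/3}\ell^*(K,\kappa)=\big(2(1-3\alpha)\big)^{1/3}.$$

iii. *If $K\ne H$ has nonempty interior, then, for an absolute constant $C_2$,*

$$\big(2(1-3\alpha)\big)^{1/3}\le\liminf_{\kappa\to\infty}\kappa^{1/3}\ell^*(K,\kappa)\le\limsup_{\kappa\to\infty}\kappa^{1/3}\ell^*(K,\kappa)\le C_2.$$

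*Proof.* (i) If $K=H$, then $B$ is monotone everywhere and (1.3) is the inertial forward-reflected-backward method. For a monotone $L$-Lipschitz operator with a zero, that method converges weakly to a zero when $\lambda L<(1-3\alpha)/2$ [10, Section 4].

Let $\dim K\le1$ and $2\alpha+6\ell<1$. On the interval $K$, the map $T=P_K(Id-F)$ is nondecreasing and nonexpansive, and it fixes $x^*$. Hence

$$\|Tp-x^*\|+\|Tp-p\|=\|p-x^*\|\qquad(p\in K).$$

For $n\ge1$, the relation $x_n=p_n-e_{n-1}$ gives

$$\|p_{n+1}-Tp_n\|\le\alpha\|d_n\|+2\ell\|d_{n-1}\|,\qquad\|d_{n+1}\|\le\|p_{n+1}-p_n\|+\ell\|d_n\|+\ell\|d_{n-1}\|.$$

Combining these three relations, we find

$$\|p_{n+1}-x^*\|+\|d_{n+1}\|\le\|p_n-x^*\|+(2\alpha+\ell)\|d_n\|+5\ell\|d_{n-1}\|.$$

Summation gives $\sum_n\|d_n\|<\infty$. Thus $(x_n)$ converges strongly, and its limit solves (1.2) by (1.3).

The lower bounds in (ii) and (iii) follow from Theorem 2.1. It remains to prove the upper bounds.

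(ii) After a translation, $0$ lies in the relative interior of $K$. The closed span $V$ of $K$ is then a proper subspace. After a dilation, $P_K=P_V$ on the ball of radius $10$. Choose a plane $\Pi\subset V$ and a unit vector $\nu\perp V$.

Fix $b>\gamma_0$ and $q\in(0,1)$ with $q^4b>\gamma_0$. Let $\ell=(2b/\kappa)^{1/3}$, so that $m=\ell^4/(2b)$. Put

$$k=q\ell,\qquad\theta=\frac\pi{\lceil\pi\gamma_0/k^2\rceil},\qquad z=e^{i\theta},\qquad\bar y=k|z-1|,\qquad s=k\bar y-\Psi(z).$$

With the finite set $Z=\{z^{2j}:j\in\mathbb Z\}$, define

$$Fx=sv+mx'-k\min\{|y|,\bar y\}\psi(v)+k\operatorname{dist}(v,Z)\,\nu.$$

By (2.4), $|s|=O(\ell^2)$ and $\operatorname{Re}s=(1+o(1))k^4/(2\gamma_0)\ge m$ for large $\kappa$. Since $y=0$ on $K$, the operator $F$ is $m$-strongly monotone on $K$.

If $v$ and $y$ change by $\Delta v$ and $\Delta y$, the sum of the last two terms of $F$ changes by at most

$$k\big((|\Delta y|+\bar y|\Delta v|)^2+|\Delta v|^2\big)^{1/2}.$$

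The Lipschitz constant of $F$ is therefore at most $|s|+k(1+\bar y)$, which is below $\ell$ for large $\kappa$.

Consider $x_n=z^n+(-1)^{n+1}\bar y\,\nu$. The $\Pi$-component of $Fx_n$ is $-\Psi(z)z^n$. Its $\nu$-component is $0$ for even $n$ and $\bar y$ for odd $n$. Thus (2.3) holds. Since $\|w_n-Fx_n\|\le10$, this is a nonconstant periodic orbit of (1.3). Hence $\ell^*(K,\kappa)\le(2b/\kappa)^{1/3}$ for large $\kappa$, and we let $b\downarrow\gamma_0$.

(iii) The points that have a nearest point in a given nonempty closed subset of a Hilbert space are dense [16]. Applying this to $H\setminus\operatorname{int}K$, we find a closed ball in $K$ that touches the boundary of $K$. A hyperplane supporting $K$ at the point of contact is tangent to this ball. After a translation,

$$\{x:\|x-t\nu\|\le t\}\subset K\subset\{y\ge0\}$$

for a unit vector $\nu$ and some $t>0$. By dilation, $t$ can be made arbitrarily large.

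For $x\in\Omega$, the point $\bar x=P_{\nu^\perp}x$ is the projection of $x$ onto the half-space, and $\operatorname{dist}(\bar x,K)\le50/t$. Therefore

$$\|P_Kx-\bar x\|^2\le\|P_Kx-x\|^2-\|\bar x-x\|^2\le\frac{1000}t+\frac{2500}{t^2}.$$

For large $\kappa$, apply Lemma 4.1 with $\delta=(4/(c\kappa))^{1/3}$, and then take $t$ so large that the hypothesis of (b) holds. With $\ell=4\delta$, we have $c\delta^4=\ell/\kappa$. The solution of (1.2) is $0$ because $F0=\nu$, whereas $|v_n|\ge1$ for all $n$. Thus $\ell$ fails, and (iii) holds with $C_2=4(4/c)^{1/3}$. □

**Remark 4.1.** Nonempty convex sets in finite dimension have nonempty relative interior. Theorem 4.1 therefore covers every feasible set in $\mathbb R^d$ with $d\ge3$. We do not determine the exact constant in (iii). For proper subsets of $\mathbb R^2$ with interior, we have only the sufficient condition (2.6).

## 5. Examples

We finally drop strong monotonicity. In this section, $\alpha_n\equiv\alpha\in[0,1)$.

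### 5.1. Linear problems

**Example 5.1.** Let $H=\ell^2(\mathbb N;\mathbb C^2)$, with elements $x=(v_j,y_j)_{j\ge1}$, and put

$$K=\{x:y_j=0\ \forall j\},\qquad Bx=\big(-i(v_j/j+y_j),\,v_j\big)_{j\ge1}.$$

The operator $B$ is linear, has norm at most $2$, and is monotone on $K$. The only solution of (1.2) is $0$. *For every $\lambda>0$ and every $\alpha\in[0,1)$, ISDR has an exponentially growing orbit on this problem.*

Indeed, by (2.3), the sequence $z^n(1,-\lambda\rho(z))$ placed in the $j$-th block is an orbit if

$$\Psi(z)+i\lambda^2\rho(z)=i\lambda/j.$$

For $z=e^\zeta$, the left side is $(1-\alpha+i\lambda^2)\zeta+O(|\zeta|^2)$. For large $j$, the inverse function theorem gives a solution with

$$\log|z|=\frac{\lambda^3}{((1-\alpha)^2+\lambda^4)\,j}+O(j^{-2})>0.$$

### 5.2. Convex programming problems

The failure also occurs for the Lagrangian operator of a polynomial convex program. Here it is caused by constraints that are strictly satisfied along the whole orbit.

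**Example 5.2.** For $v\in\mathbb C$ and $j=0,1,2,3$, put

$$Q(v)=\big(1+i(1-|v|^2)\big)v,\qquad g_j(v)=\langle i^j,Q(v)\rangle+|v|^4+3|v|^2-6.$$

These functions are convex, since $\nabla^2g_j(v)\succeq(4|v|^2-6|v|+6)Id$. They satisfy $g_j(0)=-6$, and $g_j\le-1$ on the unit circle. For $\tau,\sigma>0$, consider the program

$$\min\ \tfrac\tau2|v|^2\quad\text{subject to}\quad\sigma v=0,\qquad g_j(v)\le0\quad(j=0,1,2,3).$$

Its Lagrangian operator

$$B(v,\xi,y)=\Big(\tau v+\sigma\xi+\sum_jy_j\nabla g_j(v),\ -\sigma v,\ -g(v)\Big)$$

is monotone on $K=\mathbb C^2\times\mathbb R^4_+$. *For every $\lambda>0$ and $\alpha\in[0,1)$, there are $\tau,\sigma\in(0,1)$ for which ISDR has a nonconstant periodic orbit.*

To see this, let $\theta=2\pi/N$ with $N$ a large integer, and write $z=e^{i\theta}$, $\Psi=\Psi(z)$ and $\rho=\rho(z)$. Set

$$v_n=z^n,\qquad\xi_n=\lambda\sigma z^n/\Psi,\qquad y_{j,n}=\lambda\langle i^j,\rho z^n\rangle.$$

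We have $|y_{j,n}|\le\lambda\theta$. The $y$-components of $w_n-\lambda Bx_n$ are thus at most $3\lambda\theta-\lambda<0$, and they are projected to zero. Since $Q(v)=v$ on the unit circle, the $y$-equations of (1.3) hold. The $\xi$-equation holds because $-\lambda\sigma v_n=-\Psi\xi_n$.

For $|v|=1$, the adjoint of the derivative of $Q$ is $Y\mapsto Y-2\langle Y,iv\rangle v$. Moreover, $\sum_jy_{j,n}=0$ and $\sum_jy_{j,n}i^j=2\lambda\rho z^n$. The $v$-equation therefore reduces to

$$\lambda\tau+\frac{\lambda^2\sigma^2}\Psi+2\lambda^2(\rho-2\operatorname{Im}\rho)+\Psi=0.$$

With $q=1+2\lambda^2\operatorname{Im}\rho/\operatorname{Im}\Psi$, it is solved by

$$\lambda\sigma=\sqrt q\,|\Psi|,\qquad\lambda\tau=4\lambda^2\operatorname{Im}\rho-2\lambda^2\operatorname{Re}\rho-(1+q)\operatorname{Re}\Psi=4\lambda^2\theta+O(\theta^2).$$

Both $\sigma$ and $\tau$ lie in $(0,1)$ for large $N$.

This operator is only locally Lipschitz, but that does not explain the failure. For fixed $\alpha$ and all $\lambda\le1$, these orbits lie in one ball, because $|\xi_n|^2=q\to1+2\lambda^2/(1-\alpha)$ as $N\to\infty$. On that ball, the Lipschitz constants of $B$ are bounded independently of $\lambda$.
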